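# Near Instance-Optimal Convergence for Differentially Private Federated Averaging in Heterogeneous Settings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider federated learning (FL) with an untrusted server and a $\mu$-strongly convex objective in dimension $d$. The best known privacy error is of order $d\sigma^2/\mu$, where $\sigma$ is the noise level of one private gradient. This is optimal in the worst case, but it treats every direction as if it were the flattest. We prove three results. (i) Above an explicit sample size, a variant of differentially private federated averaging (DP-FedAvg) converges linearly, under arbitrary heterogeneity and client sampling, to error $O(\sigma^2\sup_w\operatorname{tr}[\nabla^2F(w)^{-1}])$. It uses no Hessian information, and the gain can be as large as the condition number. (ii) A sharper form of this bound is locally optimal for every smooth, strongly convex objective under concentrated differential privacy, up to logarithmic factors in the sample size and a small additive term. (iii) DP-FedAvg with fresh noise in every round cannot attain this bound with any schedule of short rounds or any averaging of its iterates.

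**Keywords:** federated learning; convergence analysis; privacy analysis; instance optimality

**MSC:** 68W15

## 1. Introduction

In FL, clients train a common model through a parameter server (PS) without pooling their records. The standard method, FedAvg [2], alternates local gradient steps with averaging. The clients' objectives usually differ, and their uploads can reveal individual records. A useful analysis must therefore account for both heterogeneity and the noise required by differential privacy (DP).

Building on [3], Li, Wang and Wu [1, Theorems 3 and 4] give the following bound for DP-FedAvg on $L$-smooth, $\mu$-strongly convex objectives, with $\kappa=L/\mu$ and $Q$ local steps:

$$\mathbb E F(\bar w_T)-F^\star\le \frac{2\kappa}{T+\max\{8\kappa,Q\}}\Big(\frac{A+B+H}{\mu}+2L\|w_0-w^\star\|^2\Big).\tag{1}$$

Here $A$ collects gradient variance, drift and heterogeneity, and $H$ comes from client sampling. The privacy term $B$ grows like $dQ^6/\epsilon^2$, where $\epsilon$ is the budget of a single round.

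When one budget covers the whole run, the error cannot vanish. Its worst-case value is $d\sigma^2/\mu$ up to logarithms [4], with $\sigma$ defined in (5) below. A substantial improvement must therefore depend on the objective at hand. This paper identifies the relevant quantity and attains it.

### 1.1. Related Work

- **Private FL.** Lowy and Razaviyayn [4] obtained the worst-case rate above, and Gao et al. [5] obtained optimal population risk for heterogeneous clients. Methods with local steps are analyzed in [1,6,7]. For strongly convex objectives, these bounds scale with the dimension and the smallest curvature.
- **Geometry-dependent bounds.** A trusted curator can minimize a randomly tilted objective [8], and the error can be bounded by Gaussian widths [9]. Correlated noise gives spectrum-dependent bounds for linear regression [10]. Without privacy, inverse-Hessian rates are attained by averaging [11] and by variance reduction [12] when the Hessian is sufficiently regular near the optimum. We need neither a trusted curator nor a continuous Hessian. Our notion of optimality follows the local minimax viewpoint of [13,14].
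- **Gradient differences.** The closest algorithm to ours is DIFF2 of Murata and Suzuki [15]. It accumulates gradient differences with noise proportional to the step length and restarts periodically, and it has a version with local steps. See also [16,17]. Our local correction is that of federated SVRG [18]. We claim no novelty for these ingredients, whose known guarantees are worst-case ones.

### 1.2. Contributions

- **Convergence bound.** Theorem 2 replaces $d$ in the optimal worst-case rate by an effective dimension $d_{\rm eff}\in[d/\kappa,d]$. It also gives a finer bound through a function $\Phi$ of the objective. The terms $A$ and $H$ in (1) give way to a geometrically decaying term, and the privacy error does not depend on $Q$. The theorem requires the sample size condition (9).
- **Local optimality.** Theorem 3 gives a lower bound in terms of $\Phi$ around every objective. It holds for fully interactive protocols.
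- **Separation.** Theorem 4 shows that fresh noise can lose a factor of order $\min\{\kappa,d\}$.

**Synopsis:** Table 1 lists the notation. Section 2 describes the model and the algorithm. Section 3 states the guarantees, Section 4 the lower bounds, and Section 5 the remaining questions. Proofs are in the appendices.

**Table 1.** Notations.

| Notation | Definition |
|---|---|
| $N,\ n_k,\ n$ | Numbers of clients, records of client $k$, and all records |
| $Q,\ \eta,\ h=Q\eta$ | Local steps, step size, and total step of a round |
| $S,\ J,\ R=SJ$ | Stages, rounds per stage, and total rounds |
| $\kappa,\ l_\kappa$ | $L/\mu$ and $\lceil\log_2(4\kappa)\rceil$ |
| $Z$ | Standard Gaussian vector in $\mathbb R^d$ |

## 2. Preliminaries

### 2.1. Federated Learning

Client $k$ holds a dataset $\mathcal D_k$ of $n_k$ records. With $p_k=n_k/n$, the goal is to minimize

$$F(w)=\sum_{k=1}^Np_kF_k(w),\qquad F_k(w)=\frac1{n_k}\sum_{z\in\mathcal D_k}\ell(w;z)\tag{2}$$

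over $\mathbb R^d$. The minimizer is $w^\star$ and the minimum is $F^\star$.

In each round, client $k$ uses $Q$ mini-batches of size $b_k$. Their index sets do not depend on the data, and each record lies in exactly $Qb_k/n_k$ of them. This covers full batches and whole local epochs. Let $F_{k,i}$ be the average loss on batch $i$, so that $F_k=\frac1Q\sum_{i<Q}F_{k,i}$.

Client sampling produces weights $\omega_k\ge0$ with $\sum_k\omega_k=1$ and $\mathbb E\omega_k=p_k$. We allow three schemes, each with a variance parameter $\chi$:

- Full participation, with $\omega_k=p_k$ and $\chi=0$.
- $K$ draws with replacement from $(p_k)$, each of weight $1/K$, with $\chi=1/K$.
- For equal $n_k$, $K$ uniform draws without replacement, each of weight $1/K$, with $\chi=\frac{N-K}{K(N-1)}$.

Put $q_k=\mathbb P[\omega_k>0]$. For any vectors $x_k$ with $\bar x=\sum_kp_kx_k$, all three schemes satisfy

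$$\mathbb E\Big\|\sum_k\omega_kx_k-\bar x\Big\|^2=\chi\sum_kp_k\|x_k-\bar x\|^2,\qquad q_k\,\mathbb E\omega_k^2\le2p_k^2.\tag{3}$$

For sampling with replacement, the inequality follows from $\mathbb E\omega_k^2\le p_k^2+p_k/K$ and $q_k\le\min\{1,Kp_k\}$.

### 2.2. Differential Privacy

The PS follows the protocol but is not trusted. A client's messages depend only on its data, its private coins and earlier messages. The transcript $\Pi$ contains all messages, the random choices of the PS, and the output. We assume that densities exist. The density of $\Pi$ with respect to a data-independent measure then has the product form

$$\prod_{k=1}^N\varphi_k(\Pi,\mathcal D_k).\tag{4}$$

**Definition 1.** Let $P,P'$ be the laws of $\Pi$ on any two inputs that differ by the replacement of one record. The protocol is $(\epsilon,\delta)$-DP if $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. It is $\rho$-zCDP (zero-concentrated DP) if the Rényi divergence satisfies $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.

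**Lemma 1** (Bun and Steinke [19])**.** *Adding $sZ$ to a query of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP, and zCDP parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta>0$, and it is $t^2\rho$-zCDP for changes of $t$ records.*

The two noise scales used throughout are

$$\gamma=\frac2n\sqrt{\frac N\rho},\qquad \sigma=G\gamma,\tag{5}$$

where $G$ is the gradient bound of Assumption 3.

### 2.3. DP-FedAvg with Gradient Tracking

**Algorithm 1.** Set $J=\lceil3/(\mu h)\rceil$, $\nu_k=\frac{2L}{n_k}\sqrt{6Rq_k/\rho}$ and $w=w_0$. Every $Z$ below is drawn independently. For $j=S,S-1,\dots,1$:

1. Every client uploads $\nabla F_k(w)+\frac{2G}{n_k}\sqrt{j(j+1)/\rho}\,Z$. The PS sets $c$ to the average of these uploads with weights $p_k$.
2. Repeat $J$ times:
   - **(a)** The PS draws weights $\omega$ and sends $(w,c)$. Each selected client starts at $x_0=w$ and runs
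   $$x_{i+1}=x_i-\eta\big(c+\nabla F_{k,i}(x_i)-\nabla F_{k,i}(w)\big),\qquad 0\le i<Q.$$
   It uploads $x_Q+\nu_kh^2\|c\|Z$. The PS forms the weighted average $w^+$.
   - **(b)** The PS draws fresh weights and sends $(w,w^+)$. Each selected client uploads $\nabla F_k(w^+)-\nabla F_k(w)+\nu_k\|w^+-w\|Z$. The PS adds the weighted average to $c$ and sets $w=w^+$.

The output $\hat w$ is the last iterate.

The error $\xi=\nabla F(w)-c$ changes little within a stage. A stage therefore nearly minimizes the tilted objective $F-\langle\xi,\cdot\rangle$, as objective perturbation [8] would, although no party holds all the data.

## 3. Theoretical Analysis

### 3.1. Assumptions

**Assumption 1.** For every possible record $z$, the loss $\ell(\cdot;z)$ is convex and $L$-smooth.

**Assumption 2.** The global objective $F$ is $\mu$-strongly convex.

**Assumption 3.** $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le2G$ for all $w,z,z'$.

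**Assumption 4.** Each $\nabla F_{k,i}-\nabla F$ is $\tau$-Lipschitz.

Assumptions 1–3 follow from those of [1] when the latter are imposed on every possible local dataset. They hold for regularized logistic and softmax regression with bounded features. Assumption 4 is no restriction, because Assumption 1 implies it with $\tau=L$. No bound on the distance between client optima is needed.

**Quantifying the curvature.** Define

$$\Psi(\xi)=\max_w\big\{\langle\xi,w-w^\star\rangle-F(w)+F^\star\big\},\qquad \Phi(s)=\mathbb E\Psi(sZ),\tag{6}$$

and

$$d_{\rm eff}=\mu\,\operatorname*{ess\,sup}_w\operatorname{tr}\big[\nabla^2F(w)^{-1}\big].$$

The Hessian exists almost everywhere, and its flat directions may vary with $w$. The function $\Phi$ is convex and nondecreasing on $[0,\infty)$, with $\Phi(0)=0$. Lemma A1 gives

$$\frac{ds^2}{2L}\le\Phi(s)\le\frac{d_{\rm eff}s^2}{2\mu}\le\frac{ds^2}{2\mu}.\tag{7}$$

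### 3.2. Privacy Analysis

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let $\eta\le1/(2L)$. Given the earlier transcript, the queries in Steps 1, 2(a) and 2(b) have sensitivities at most $2G/n_k$, $2Lh^2\|c\|/n_k$ and $2L\|w^+-w\|/n_k$, respectively.*

**Theorem 1.** *Under the hypotheses of Lemma 2, Algorithm 1 with full participation is $\rho$-zCDP. If $\epsilon\le\ln(2/\delta)$ and $\rho=\epsilon^2/(8\ln(2/\delta))$, it is $(\epsilon,\delta)$-DP. The $(\epsilon,\delta)$ guarantee also holds with client sampling, provided that $2Rq_k\ge\ln(2/\delta)$ for all $k$.*

**Proof.** See Appendix A. □

With this choice of $\rho$, we have $\sigma^2=32NG^2\ln(2/\delta)/(n\epsilon)^2$. The condition on $R$ can always be met by decreasing $\eta$.

### 3.3. Convergence Analysis

**Theorem 2.** *Let Assumptions 1–4 hold, and use any of the three sampling schemes. Suppose that*

$$\eta\le\frac1{2L},\qquad h\le\min\Big\{\frac1\mu,\ \frac1{2\tau},\ \frac{\mu}{2^{10}\chi\tau^2}\Big\},\tag{8}$$

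$$S\gamma^2\kappa\,\max\big\{\kappa d_{\rm eff},\ d(Lh)^3\big\}\le2^{-16}.\tag{9}$$

*Then*

$$\mathbb EF(\hat w)-F^\star\le2^{-S}\big(F(w_0)-F^\star\big)+\min\Big\{\frac{216\,d_{\rm eff}\,\sigma^2}{\mu},\ \ 5\,\Phi(6l_\kappa\sigma)\Big\}.\tag{10}$$

**Proof.** See Appendix B. □

**Remark 1** (The impact of curvature)**.** The algorithm does not use $d_{\rm eff}$ or $\Phi$. Its privacy error improves on the rate of [4] by a factor of order $d/d_{\rm eff}$. For example, if the $i$-th smallest Hessian eigenvalue is everywhere at least $i\mu$, then $d_{\rm eff}\le1+\ln d$.

**Remark 2** (The impact of $Q$ and heterogeneity)**.** Neither appears in (10). The largest step allowed by (8) gives

$$J=O\Big(1+\frac\kappa Q+\frac\tau\mu+\frac{\chi\tau^2}{\mu^2}\Big).$$

Local steps thus save communication when $\tau\ll L$, for as long as (9) holds. Each round has two exchanges, and each stage contacts all clients once. A logarithmic number of stages makes the first term of (10) smaller than the second.

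**Remark 3** (The sample size condition)**.** For $h\le1/L$, condition (9) reads

$$n\gtrsim\frac{\kappa\sqrt{SNd_{\rm eff}\ln(2/\delta)}}{\epsilon}.$$

We claim no improvement below this size.

If the condition cannot be checked, one can also run a worst-case optimal method and compare the two outputs $w^1,w^2$. The clients can release $F(w^1)-F(w^2)$ with total noise $\sigma\|w^1-w^2\|Z_1$, where $Z_1\sim\mathcal N(0,1)$, at zCDP cost $\rho/2$. Let the two excess risks be $e_1\le e_2$. The worse point is selected only if $e_2-e_1\le\sigma|Z_1|\sqrt{8e_2/\mu}$, which implies $e_2\le2e_1+8\sigma^2Z_1^2/\mu$. The expected error is therefore at most twice the better guarantee plus $8\sigma^2/\mu$.

## 4. Optimality Analysis

### 4.1. A Lower Bound around Every Objective

Fix datasets satisfying Assumptions 1–3. A *tilt* attaches to each record a vector $v$ with $\|v\|\le G$ and subtracts $\langle v,w\rangle$ from its loss. The objective becomes $F-\langle\bar v,\cdot\rangle$, where $\bar v$ is the average over all $n$ records. Tilts preserve $L,\mu,\tau$ and $d_{\rm eff}$, and they preserve Assumption 3 with $2G$ in place of $G$.

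Let $\mathcal R(v)$ be the expected excess risk of a protocol on the tilted data. The protocol may know the untilted datasets and need only protect the vectors $v$.

**Theorem 3.**

*(i) Let $\rho\le1/2$ and $r_0=\frac\sigma{16}\big(\sqrt d+2\sqrt{\ln(7\kappa)}\big)$. Suppose that $n_k\ge nr_0/(NG)$ for all $k$. Every $\rho$-zCDP protocol satisfies*

$$\sup_{v:\ \|\bar v\|\le r_0}\mathcal R(v)\ge\frac1{2l_\kappa}\Big(\Phi(\sigma/16)-\frac{G^2}{\mu n^2}\Big).\tag{11}$$

*(ii) Let $\epsilon\le1$, $\delta\le\epsilon^2/(2d)$ and $n_k\ge\sqrt{d/N}/\epsilon$ for all $k$. Suppose that $\nabla^2F\preceq H\preceq LI$ almost everywhere for a fixed matrix $H$. For a universal constant $c_0>0$, every $(\epsilon,\delta)$-DP protocol satisfies*

$$\sup_v\mathcal R(v)\ge\frac{c_0}{l_\kappa}\cdot\frac{NG^2}{n^2\epsilon^2}\operatorname{tr}H^{-1}.\tag{12}$$

**Proof.** See Appendix D. □

**Remark 4** (Tightness)**.** For equal dataset sizes, (9) implies the condition on $n_k$ in (i). If $Nd\ge256\rho\kappa$, then (7) shows that the subtracted term in (11) is at most half of the first. By convexity of $\Phi$, the lower bound is then at least $\Phi(\sigma/(64l_\kappa))$, while the privacy term in (10) is at most $\Phi(30l_\kappa\sigma)$. The two differ by a factor $O(l_\kappa^2)$ in the sample size.

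For $(\epsilon,\delta)$-DP, (12) matches (10) up to a factor $O(l_\kappa\ln(2/\delta))$ whenever the Hessian stays within a constant factor of $H$.

### 4.2. The Limit of Fresh Noise

Suppose that every record has loss $F$. Unclipped DP-FedAvg with full participation then takes the following form. Round $r$ performs gradient steps on $F$ whose sizes sum to $h_r$, and then adds independent noise $h_rs_rZ$. Calibrating each client's noise to the sensitivity $2Gh_r/n_k$ and composing to $\rho$-zCDP gives

$$\sum_rs_r^{-2}\le2/\sigma^2.\tag{13}$$

**Theorem 4.** *Let $d\ge3$, $\kappa\ge12$ and $M=\operatorname{diag}(\mu,L/3,\dots,L/3)$. There is an $F$ with $w^\star=0$ and $M\preceq\nabla^2F\preceq3M$ for which the following holds. Take any deterministic step sizes with $h_r\le1/(2L)$, any deterministic noise levels satisfying (13), and any $w_0$ whose first coordinate is at least $\sqrt d\,\sigma/\mu$. Then every deterministic convex combination $\bar w$ of the global iterates satisfies*

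$$\mathbb EF(\bar w)-F^\star\ge2^{-27}d\sigma^2/\mu.$$

**Proof.** See Appendix E. □

This objective has $d_{\rm eff}\le1+3d/\kappa$, so under (9) Algorithm 1 is better by a factor of order $\min\{\kappa,d\}$. Fresh noise in the steep directions pushes the iterate along the flat one. This is a form of the iterate bias studied in [20].

## 5. Conclusions and Future Works

Above the sample size (9), the cost of privacy in strongly convex FL is governed by the response $\Phi$ of the objective to one Gaussian tilt. Federated averaging with gradient tracking attains this cost without knowing it.

Three questions remain: whether (9) is necessary, whether the factors $l_\kappa$ can be removed, and what the local rate is under $(\epsilon,\delta)$-DP when the Hessian varies widely. We have not optimized the constants or run experiments.

## Appendix A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The first and third bounds follow directly from Assumptions 3 and 1. For the second, we use the stability argument of [21].

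The map $x\mapsto x-\eta(\nabla F_{k,i}(x)-\nabla F_{k,i}(w))$ is nonexpansive and fixes $w$. Hence

$$\|x_i-w\|\le i\eta\|c\|.\tag{A1}$$

Compare two runs on neighboring datasets. A batch without the changed record does not increase their distance. By (A1), a batch containing it increases the distance by at most $2\eta Lh\|c\|/b_k$. There are $Qb_k/n_k$ such batches. □

**Proof of Theorem 1.** Condition on all sampling weights, which are independent of the data. By Lemmas 1 and 2, the uploads of client $k$ in Step 1 cost $\sum_j\rho/(2j(j+1))\le\rho/2$. Each of its other uploads costs $\rho/(12Rq_k)$. The total is at most $\rho$ if it makes at most $6Rq_k$ other uploads.

This always holds under full participation. With sampling, the count is binomial with mean $2Rq_k$. By Chernoff's bound, it exceeds $6Rq_k$ with probability at most $e^{-2Rq_k}\le\delta/2$.

Finally, $\rho+2\sqrt{\rho\ln(2/\delta)}\le\epsilon/8+\epsilon/\sqrt2\le\epsilon$. Apply Lemma 1 with $\delta/2$. □

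## Appendix B. Proof of Theorem 2

Define the excess risk for the tilted objective,

$$\mathcal E(w,\xi)=F(w)-F^\star-\langle\xi,w-w^\star\rangle+\Psi(\xi).$$

As a function of $w$, it is $L$-smooth and $\mu$-strongly convex, with minimum $0$.

Put $\bar\nu^2=12RL^2\gamma^2$. By (3) and $J\le4/(\mu h)$,

$$\mathbb E\sum_k\omega_k^2\nu_k^2\le\bar\nu^2,\qquad \bar\nu^2h\le48S\gamma^2\kappa L.\tag{A2}$$

### Appendix B.1. Key Lemmas

Write $\xi=\nabla F(w)-c$ at the start of a round, and $\xi^+$ for the same quantity at its end.

**Lemma A1.** *The function $\Psi$ is convex and $1/\mu$-smooth, and $\|a\|^2/(2L)\le\Psi(a)\le\|a\|^2/(2\mu)$. For all $a\in\mathbb R^d$ and $s\ge0$,*

$$\mathbb E\Psi(a+sZ)\le\Psi(a)+\frac{d_{\rm eff}s^2}{2\mu}.$$

**Lemma A2** (Local steps)**.** *Under (8) and (9), conditionally on the history before Step 2(a),*

$$\mathbb E\Big[(1+\mu h)\,\mathcal E(w^+,\xi)+\frac{\|w^+-w\|^2}{16h}\Big]\le\mathcal E(w,\xi).$$

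**Lemma A3** (Tracking)**.** *Under (8) and (9), conditionally on the history before Step 2(b), the increment $\xi^+-\xi$ has mean zero. For every $a$ determined by that history and every $t\ge0$,*

$$\mathbb E\Psi\big(a+t(\xi^+-\xi)\big)\le\Psi(a)+\frac{t^2\|w^+-w\|^2}{2^{10}h}.$$

### Appendix B.2. Completing the Proof of Theorem 2

Consider stage $j$. Denote its states by $(y_r,\xi_r)$ for $0\le r\le J$, and put

$$E_r=\mathbb E\,\mathcal E(y_r,\xi_r),\qquad D_r=\mathbb E\|y_{r+1}-y_r\|^2/h.$$

The vector $\xi_0$ is independent of $y_0$ and has the law of $\sigma_jZ$, where $\sigma_j=\sigma\sqrt{j(j+1)}$. Therefore

$$E_0=\mathbb EF(y_0)-F^\star+\Phi(\sigma_j).\tag{A3}$$

The function $\mathcal E(w,\xi)-\Psi(\xi)$ is affine in $\xi$. Lemma A3 with $a=\xi_r$ and $t=1$ thus gives $E_{r+1}\le\mathbb E\,\mathcal E(y_{r+1},\xi_r)+2^{-10}D_r$. Combining this with Lemma A2 and $1+\mu h\le2$ yields

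$$(1+\mu h)E_{r+1}+D_r/32\le E_r.$$

Since $1+x\ge2^x$ on $[0,1]$ and $\mu hJ\ge3$, it follows that

$$E_J\le E_0/8,\qquad\sum_{r<J}D_r\le32E_0.\tag{A4}$$

Now apply Lemma A3 with $a=4(\xi_r-\xi_0)$ and $t=4$, and sum over $r$:

$$\mathbb E\Psi\big(4(\xi_J-\xi_0)\big)\le2^{-6}\sum_{r<J}D_r\le E_0/2.\tag{A5}$$

For all $w$ and $\xi$, the inequalities $\mathcal E(w,2\xi)\ge0$ and $\Psi(\xi)\ge0$ imply

$$F(w)-F^\star\le2\mathcal E(w,\xi)+\Psi(2\xi).$$

By convexity, $\Psi(2\xi_J)\le\frac12\Psi(4\xi_0)+\frac12\Psi(4(\xi_J-\xi_0))$. Using (A3)–(A5) and $4\sigma_j\le6j\sigma$, we obtain

$$\mathbb EF(y_J)-F^\star\le\tfrac12E_0+\tfrac12\Phi(4\sigma_j)\le\tfrac12\big(\mathbb EF(y_0)-F^\star\big)+\Phi(6j\sigma).$$

Stage $j$ is followed by $j-1$ further stages, so

$$\mathbb EF(\hat w)-F^\star\le2^{-S}\big(F(w_0)-F^\star\big)+\sum_{j\ge1}2^{1-j}\Phi(6j\sigma).$$

The first bound in (10) follows from (7) and $\sum_j2^{1-j}j^2=12$.

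For the second, the terms with $j\le l_\kappa$ contribute at most $2\Phi(6l_\kappa\sigma)$. For $j>l_\kappa$, (7) gives $\Phi(6j\sigma)\le\kappa(j/l_\kappa)^2\Phi(6l_\kappa\sigma)$. Since $2^{l_\kappa}\ge4\kappa$ and $l_\kappa\ge2$,

$$\sum_{j>l_\kappa}2^{1-j}\kappa(j/l_\kappa)^2\le\tfrac12\sum_{i\ge1}2^{-i}(1+i/2)^2=\tfrac94.$$

This proves (10). □

## Appendix C. Proofs of the Key Lemmas

### Appendix C.1. Proof of Lemma A1

The function $\Psi$ is the convex conjugate of $F(w^\star+\cdot)-F^\star$, which gives the first assertions. Moreover, $\nabla\Psi=(\nabla F)^{-1}-w^\star$.

The map $\nabla F$ is bi-Lipschitz and so preserves null sets. Hence $\operatorname{tr}\nabla^2\Psi\le d_{\rm eff}/\mu$ almost everywhere. For $s>0$, Gaussian integration by parts gives

$$\frac d{ds}\mathbb E\Psi(a+sZ)=\mathbb E\langle\nabla\Psi(a+sZ),Z\rangle=s\,\mathbb E\operatorname{tr}\nabla^2\Psi(a+sZ)\le\frac{s\,d_{\rm eff}}\mu.$$

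Integrating in $s$ completes the proof. □

### Appendix C.2. Proof of Lemma A2

Fix a client and put $f=\mathcal E(\cdot,\xi)$. The local iteration is $x_{i+1}=x_i-\eta g_i$, where $g_i=\nabla f(x_i)+e_i$ and $\|e_i\|\le\tau\|x_i-w\|$ by Assumption 4.

Let $U=\eta\sum_{i<Q}\|g_i\|^2$. The Cauchy–Schwarz inequality gives $\|x_i-w\|^2\le i\eta U$, so

$$\frac\eta2\sum_{i<Q}\|e_i\|^2\le\frac{\tau^2h^2}4U\le\frac U{16}.$$

Smoothness, $\eta L\le1/2$ and $\|\nabla f\|^2\ge2\mu f$ give

$$f(x_{i+1})\le f(x_i)-\eta\mu f(x_i)-\frac\eta4\|g_i\|^2+\frac\eta2\|e_i\|^2.$$

Summing from $i$ to $Q-1$ shows that $f(x_i)\ge f(x_Q)-U/16$. Now sum from $0$ to $Q-1$, and use this bound together with $\mu h\le1$:

$$(1+\mu h)f(x_Q)+U/8\le f(w).$$

We need two lower bounds on $U$. The first is $U\ge\|x_Q-w\|^2/h$. For the second, (A1) gives $\|g_i\|\ge(1-i\eta L)\|c\|$. This is at least $\|c\|/2$ for at least $\min\{Q,1/(2\eta L)\}$ indices, so $U\ge h\|c\|^2/(4(1+2Lh))$. Therefore

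$$(1+\mu h)f(x_Q)+\frac{\|x_Q-w\|^2}{16h}\le f(w)-\frac{h\|c\|^2}{64(1+2Lh)}.\tag{A6}$$

The left side is convex in $x_Q$, so (A6) also holds for the weighted average of the selected clients' points. The left side is also $(2L+\frac1{8h})$-smooth. By (A2), the upload noise raises its expectation by at most

$$\Big(L+\frac1{16h}\Big)d\,\bar\nu^2h^4\|c\|^2.$$

Put $u=Lh$. The ratio of this quantity to the term subtracted in (A6) is at most

$$3072\,S\gamma^2\kappa d\;u\big(u+\tfrac1{16}\big)(1+2u)\le2^{14}S\gamma^2\kappa d\max\{1,u^3\}\le1.$$

The last step uses (9) and $d\le\kappa d_{\rm eff}$. □

### Appendix C.3. Proof of Lemma A3

Given the weights, $\xi^+-\xi$ has the law of $\zeta+sZ$. Here $\zeta$ is the error caused by client sampling, and $s^2=\|w^+-w\|^2\sum_k\omega_k^2\nu_k^2$. By (3) and Assumption 4,

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le\chi\tau^2\|w^+-w\|^2.$$

Apply Lemma A1 to the Gaussian part, and then apply $1/\mu$-smoothness to $\zeta$:

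$$\mathbb E\Psi\big(a+t(\xi^+-\xi)\big)\le\Psi(a)+t^2\,\frac{\bar\nu^2d_{\rm eff}+\chi\tau^2}{2\mu}\,\|w^+-w\|^2.$$

By (A2), (8) and (9), $h$ times the fraction is at most $24S\gamma^2\kappa^2d_{\rm eff}+2^{-11}\le2^{-10}$. □

## Appendix D. Proof of Theorem 3

Throughout, $\mathcal R(v)=\mathbb E\,\mathcal E(\hat w,\bar v)$. We may assume that the suprema in the theorem are finite.

### Appendix D.1. Key Lemma

Let $P_0$ be the law of the transcript on the untilted data.

**Lemma A4.** *Under the hypotheses of part (i), for each $\theta$ with $\|\theta\|\le r_0$ there is a random tilt with $\bar v=\theta$ exactly, whose transcript law $P_\theta$ satisfies*

$$\mathrm{KL}(P_\theta\|P_0)\le\frac{64}{\sigma^2}\Big(\|\theta\|^2+\frac{G^2}{n^2}\Big).$$

**Proof.** The case $\theta=0$ is trivial. Otherwise let $m=\lceil n\|\theta\|/G\rceil$. By zCDP, all transcript laws are mutually absolutely continuous.

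Suppose first that $m\ge N$. Give $t=\lceil m/N\rceil$ records of each client the vector $n\theta/(Nt)$. This is allowed, since $t\le n_k$ and the vector has norm at most $G$. By (4), $dP_\theta/dP_0=\prod_k\Lambda_k$, where $\Lambda_k$ is the ratio of client $k$'s factors. Each $\mathbb E_\theta\ln\Lambda_k$ is the KL divergence from $P_\theta$ to the law with client $k$ untilted. By Lemma 1 it is at most $t^2\rho$. The total is at most $Nt^2\rho\le4\rho m^2/N$.

Suppose now that $m<N$. Form $m$ disjoint groups of $g=\lfloor N/m\rfloor$ clients. In each group, independently choose a uniform client and give one of its records the vector $n\theta/m$. Then

$$\frac{dP_\theta}{dP_0}=\prod_a\bar\Lambda_a,\qquad\bar\Lambda_a=\frac1g\sum_{k\in\text{group }a}\Lambda_k.$$

Let $P^{(a)}$ be the law with group $a$ untilted. Under this law, distinct clients $k,k'$ of that group satisfy $\mathbb E\Lambda_k=\mathbb E\Lambda_k\Lambda_{k'}=1$, because these are total masses of transcript laws. Also $\mathbb E\Lambda_k^2\le e^{2\rho}\le1+4\rho$ by zCDP. Bounding KL by the chi-squared divergence gives

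$$\mathbb E_\theta\ln\bar\Lambda_a=\mathrm{KL}(P_\theta\|P^{(a)})\le\mathbb E_{P^{(a)}}(\bar\Lambda_a-1)^2\le4\rho/g.$$

The total is at most $8\rho m^2/N$.

In both cases, the claim follows from $m^2\le2(n^2\|\theta\|^2/G^2+1)$ and (5). □

### Appendix D.2. Completing the Proof of Part (i)

The idea is to feed the protocol its own posterior mean repeatedly. Privacy shrinks this vector geometrically, while each pass lowers the mean of $\Psi$ by at most the risk.

Put $s=\sigma/16$, draw one Gaussian vector $Z$, and set $\theta_0=sZ\,\mathbf 1\{\|sZ\|\le r_0\}$. By symmetry, $\theta_0=s\,\mathbb E[Z\mid\theta_0]$. Gaussian concentration gives $\mathbb P[\|sZ\|>r_0]\le(7\kappa)^{-2}$. Using $\mathbb E\|Z\|^4\le3d^2$, Lemma A1 and (7), we get

$$\mathbb E\Psi(\theta_0)\ge\Phi(s)-\frac{s^2}{2\mu}\cdot\frac{\sqrt3\,d}{7\kappa}\ge\tfrac34\Phi(s).\tag{A7}$$

Given $\theta_i$, run the protocol with fresh randomness on the tilt of Lemma A4. Call its transcript $\Pi_i$, and define $\theta_{i+1}=\mathbb E[\theta_i\mid\Pi_i]$. By induction and the Markov property, $\theta_{i+1}=s\,\mathbb E[Z\mid\Pi_i]$ and $\|\theta_{i+1}\|\le r_0$.

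A law with mean $a$ has KL divergence at least $\|a\|^2/2$ from the standard Gaussian. Writing $I$ for mutual information, we obtain

$$\mathbb E\|\theta_{i+1}\|^2\le2s^2I(Z;\Pi_i)\le2s^2\,\mathbb E\,\mathrm{KL}(P_{\theta_i}\|P_0)\le\frac12\Big(\mathbb E\|\theta_i\|^2+\frac{G^2}{n^2}\Big).$$

Thus $\mathbb E\|\theta_{l_\kappa}\|^2\le ds^2/(4\kappa)+G^2/n^2$, and

$$\mathbb E\Psi(\theta_{l_\kappa})\le\tfrac14\Phi(s)+\frac{G^2}{2\mu n^2}.\tag{A8}$$

The output $\hat w_i$ is a function of $\Pi_i$, and $\mathcal E-\Psi$ is affine in the tilt. Therefore

$$\sup_{\|\bar v\|\le r_0}\mathcal R(v)\ge\mathbb E\,\mathcal E(\hat w_i,\theta_i)=\mathbb E\,\mathcal E(\hat w_i,\theta_{i+1})+\mathbb E\Psi(\theta_i)-\mathbb E\Psi(\theta_{i+1}).$$

The first term on the right is nonnegative. Summing over $i<l_\kappa$ and applying (A7) and (A8) proves (11). □

### Appendix D.3. Proof of Part (ii)

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and let $m$ maximize $m/\lambda_m$. Splitting the sum at $i=d/\kappa$ gives

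$$\operatorname{tr}H^{-1}\le\frac dL+(1+\ln\kappa)\frac m{\lambda_m}\le l_\kappa\frac m{\lambda_m}.$$

We also have $\mathcal E(w,\bar v)\ge\frac12\|H^{-1/2}(\nabla F(w)-\bar v)\|^2$. Restrict the tilts to the span of the first $m$ eigenvectors, and put $\sigma_0=G\sqrt N/(n\epsilon)$. It suffices to show that every estimate of $\bar v\in\mathbb R^m$ has mean squared error $\Omega(m\sigma_0^2)$. We use the van Trees method, as in [22,23]. By (4), independent client datasets remain independent given $\Pi$.

**Case 1: $\sqrt m<1344\,\epsilon$.** Give one record of each client the vector $\pm Ge_1$, with independent uniform signs. Let $P_\pm$ be the transcript laws given one of these signs. The mean posterior variance of that sign is

$$\int\frac{2P_+P_-}{P_++P_-}\ge\int\min\{P_+,P_-\}\ge e^{-\epsilon}(1-\delta)\ge\frac1{2e}.$$

The posterior variances add, so the error is at least $\epsilon^2\sigma_0^2/(2e)=\Omega(m\sigma_0^2)$.

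**Case 2: $\sqrt m\ge1344\,\epsilon$.** Put $t=\sqrt{m/N}/\epsilon$ and $r=\lceil t\rceil$. Let $\Theta$ and $X_{ki}$, for $k\le N$ and $i\le r$, be independent vectors in $\mathbb R^m$. Their coordinates are independent, with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The coordinatewise score $u=-f'/f$ has mean $0$ and variance $\pi^2$.

Tilt $r$ records of each client by

$$v_{ki}=\frac G{2\sqrt m}\Big(X_{ki}+\frac tr\Theta\Big).$$

Then $\bar v=\frac{\sigma_0}2(\Theta+W)$, where $W=\frac1{Nt}\sum_{k,i}X_{ki}$ and $\mathbb E\|W\|^2\le r\epsilon^2\le2\epsilon\sqrt m$.

Condition on $\Theta$, and let $V_k=\mathbb E[\sum_iu(X_{ki})\mid\Pi,\Theta]$. Let $P$ be the law of $\Pi$, and let $P_x$ be its law given $X_{ki}=x$. By DP, the measures $(P_x-e^\epsilon P)_+$ and $(e^{-\epsilon}P-P_x)_+$ have mass at most $\delta$. Splitting $Y=\langle V_k,u(x)\rangle$ into positive and negative parts gives

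$$\mathbb E_{P_x}Y\le\mathbb E_PY+2\epsilon\,\mathbb E_P|Y|+\sqrt{\delta\,\mathbb E_{P_x}Y^2}+\sqrt{\delta\,\mathbb E_PY^2}.$$

Average over $x$. The first term vanishes, and the second is at most $2\pi\epsilon(\mathbb E\|V_k\|^2)^{1/2}$. By the Cauchy–Schwarz inequality, each of the last two is at most $\pi(\delta m\,\mathbb E\|V_k\|^2)^{1/2}$.

Since $\mathbb E\|V_k\|^2=\sum_i\mathbb E\langle V_k,u(X_{ki})\rangle$ and $\delta m\le\epsilon^2$, we get $\mathbb E\|V_k\|^2\le16\pi^2r^2\epsilon^2$. The $V_k$ have mean zero given $\Theta$, and posterior independence makes them orthogonal.

Now remove the conditioning. For any estimator $\hat\theta$, integration by parts in $\Theta$ gives

$$m=\mathbb E\Big\langle\hat\theta-\Theta,\ -u(\Theta)+\frac tr\sum_kV_k\Big\rangle.$$

The second factor has mean square at most $\pi^2m+16\pi^2Nt^2\epsilon^2=17\pi^2m$. Hence $\mathbb E\|\hat\theta-\Theta\|^2\ge m/168$, and

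$$\mathbb E\|\hat\theta-\Theta-W\|^2\ge\frac m{336}-2\epsilon\sqrt m\ge\frac m{672}.$$

Multiplying by $\sigma_0^2/4$ completes the proof. □

## Appendix E. Proof of Theorem 4

Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Put $\lambda=L/3$ and $\mathcal C=\{(x,y):\|y\|\le x\}$, and define

$$F(w)=\tfrac12\|M^{1/2}w\|^2+\operatorname{dist}^2(M^{1/2}w,\mathcal C).$$

The squared distance is convex and $2$-smooth, so $M\preceq\nabla^2F\preceq3M$. At a point $(X,Y)$, it equals $0$ if $X\ge\|Y\|$, it equals $X^2+\|Y\|^2$ if $X\le-\|Y\|$, and it equals $\frac12(\|Y\|-X)^2$ otherwise. In all three regions,

$$\partial_xF\le2\mu x-\sqrt{\mu\lambda}\,\|y\|,\qquad\nabla_yF=a(w)\,y\quad\text{with }\lambda\le a(w)\le L.$$

Let $(x_r,y_r)$ be the global iterates, and put $u_r=\mathbb Ex_r$ and $m_r=\mathbb E\|y_r\|$. The gradient steps of round $r$ multiply $y$ by a factor of at least $1-Lh_r\ge1/2$. Hence

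$$u_{r+1}\ge\beta_ru_r+\tfrac14\sqrt{\mu\lambda}\,h_rm_r,\tag{A9}$$

where $\beta_r\ge1-2\mu h_r$ is the product of the factors $1-2\mu\eta$ over the round. In particular, $u_r\ge0$ for all $r$.

Split the noise in $y$ into a component along $y_r$ and an orthogonal component. A standard Gaussian vector in dimension $d-2$ has mean norm at least $\sqrt{d/6}$. Jensen's inequality and then the Cauchy–Schwarz inequality give

$$m_{r+1}\ge\sqrt{(1-Lh_r)^2m_r^2+h_r^2s_r^2d/6}\ \ge\ (1-2Lh_r)m_r+\sqrt{Ld/6}\;h_r^{3/2}s_r.\tag{A10}$$

Fix an index $b$. If $\sum_{r<b}h_r\le1/(4\mu)$, then (A9) gives $u_b\ge x_0/2$.

Otherwise, let $[a,b)$ be the longest window ending at $b$ whose total step is at most $1/(4\mu)$. Its total step is at least $1/(4\mu)-1/(2L)$. Let $\mathcal I$ be the set of rounds $i$ in this window with $\sum_{i<r<b}h_r\ge1/(2L)$. The remaining rounds of the window have total step at most $1/L$. Since $\kappa\ge12$, it follows that $\sum_{i\in\mathcal I}h_i\ge1/(8\mu)$.

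For each $i\in\mathcal I$,

$$\sum_{i<r<b}h_r\prod_{i<j<r}(1-2Lh_j)=\frac1{2L}\Big(1-\prod_{i<j<b}(1-2Lh_j)\Big)\ge\frac1{4L}.$$

Unrolling (A9) and (A10) therefore gives

$$u_b\ge\frac{\sqrt{\mu\lambda}}8\sum_{a\le r<b}h_rm_r\ge\frac{\sqrt{\mu\lambda}}8\cdot\frac{\sqrt{Ld/6}}{4L}\sum_{i\in\mathcal I}h_i^{3/2}s_i.$$

By Hölder's inequality and (13),

$$\sum_{i\in\mathcal I}h_i^{3/2}s_i\ge\Big(\sum_{i\in\mathcal I}h_i\Big)^{3/2}\Big(\sum_is_i^{-2}\Big)^{-1/2}\ge\frac{\sigma}{32\mu^{3/2}}.$$

In both cases, $u_b\ge2^{-13}\sqrt d\,\sigma/\mu$. The first coordinate $\bar x$ of any deterministic convex combination satisfies the same bound in expectation. Thus

$$\mathbb EF(\bar w)-F^\star\ge\frac\mu2(\mathbb E\bar x)^2\ge2^{-27}\,\frac{d\sigma^2}\mu.\qquad\square$$

## References

1. Li, Y.; Wang, S.; Wu, Q. Convergence analysis for differentially private federated averaging in heterogeneous settings. *Mathematics* **2025**, *13*, 497.
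2. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
3. Li, X.; Huang, K.; Yang, W.; Wang, S.; Zhang, Z. On the convergence of FedAvg on non-IID data. ICLR, 2020.
4. Lowy, A.; Razaviyayn, M. Private federated learning without a trusted server: Optimal algorithms for convex losses. ICLR, 2023; arXiv:2106.09779.
5. Gao, C.; Lowy, A.; Zhou, X.; Wright, S.J. Private heterogeneous federated learning without a trusted server revisited. ICML, 2024; arXiv:2407.09690.
6. Noble, M.; Bellet, A.; Dieuleveut, A. Differentially private federated learning on heterogeneous data. AISTATS, 2022.
7. Auddy, A.; Peng, X.; Paul, S. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
8. Chaudhuri, K.; Monteleoni, C.; Sarwate, A.D. Differentially private empirical risk minimization. *J. Mach. Learn. Res.* **2011**, *12*, 1069–1109.
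9. Talwar, K.; Thakurta, A.; Zhang, L. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.
10. Choquette-Choo, C.A.; Dvijotham, K.; Pillutla, K.; Ganesh, A.; Steinke, T.; Thakurta, A. Correlated noise provably beats independent noise for differentially private learning. ICLR, 2024.
11. Polyak, B.T.; Juditsky, A.B. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **1992**, *30*, 838–855.
12. Frostig, R.; Ge, R.; Kakade, S.M.; Sidford, A. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
13. Zhu, Y.; Chatterjee, S.; Duchi, J.; Lafferty, J. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.
14. Duchi, J.C.; Ruan, F. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756, 2018.
15. Murata, T.; Suzuki, T. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
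16. Arora, R.; Bassily, R.; González, T.; Guzmán, C.; Menart, M.; Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
17. Lowy, A.; Ghafelebashi, A.; Razaviyayn, M. Private non-convex federated learning without a trusted server. AISTATS, 2023.
18. Konečný, J.; McMahan, H.B.; Ramage, D.; Richtárik, P. Federated optimization: Distributed machine learning for on-device intelligence. arXiv:1610.02527, 2016.
19. Bun, M.; Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
20. Glasgow, M.R.; Yuan, H.; Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
21. Hardt, M.; Recht, B.; Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
22. Barnes, L.P.; Chen, W.-N.; Özgür, A. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
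23. Cai, T.T.; Chakraborty, A.; Vuursteen, L. Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.
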